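# Hamming Embedding, Generalized LSH and the Price of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyshabur, Makarychev and Srebro build symmetric Hamming embeddings of a similarity matrix with smallest eigenvalue $1-\lambda$ by sampling from a Generalized $\alpha$-LSH. We determine how far such embeddings can be shortened. For fixed $\lambda\ge1$, the optimal worst-case length for root mean square error $\varepsilon$ is
$$(4+o(1))\,\frac{\lambda^2-1}{\operatorname{arcosh}^2\lambda}\cdot\frac{\ln^2(1/\varepsilon)}{\varepsilon^2},$$
where the first fraction is read as $1$ at $\lambda=1$. The lower bound holds for every alphabet and for arbitrarily dependent coordinates, and independent bits attain it. Asymmetric embeddings need only $O(\lambda^2/\varepsilon^2)$ bits.

**Keywords:** Hamming Embedding, Generalized LSH, Asymmetry, Lower Bounds

## 1 Introduction

A Hamming embedding replaces objects by short strings, so that an affine function of the Hamming distance approximates a given similarity. Its cost is the length of the strings. Neyshabur, Makarychev and Srebro [9] obtain embeddings by sampling hash functions independently, and show that a hashing scheme with scale $\alpha$ gives error $\varepsilon$ at length $\alpha^2/\varepsilon^2$. For symmetric schemes on $n$ objects they achieve $\alpha=O(\lambda\log n)$, where $1-\lambda$ is the smallest eigenvalue of the similarity matrix. For asymmetric schemes they achieve a constant times the max-norm.

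These results leave the best symmetric length open. A large scale does not by itself force a long embedding, because unbalanced or dependent coordinates can have much smaller variance than the sampling bound allows. It is also not clear that the scale must grow linearly in $\lambda$. In Section 2 we set up the problem and give a scheme whose scale grows like $\lambda/\log\lambda$. In Section 3 we recall what asymmetry achieves.

The closest earlier work concerns the scale for positive semidefinite matrices ($\lambda=1$), which is dual to approximating quadratic forms on the cube. Charikar and Wirth [5] round with a truncated Gaussian projection, and Alon et al. [3] show that their factor $\log n$ is necessary. Khot and O'Donnell [7] give tight instances in Gaussian space. O'Donnell and Wu [12] find the sharp constant for Max-Cut, which corresponds to the case $\lambda=1$ of our formula for the scale. From these works we take the truncation and the Hermite analysis of correlated Gaussian pairs. The bounds on length, and the optimal rounding function and matching certificate for $\lambda>1$, are new to our knowledge.

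Theorem 1 in Section 4 determines the optimal symmetric length, including its leading constant. Neither large alphabets nor dependent coordinates improve on independent sampling of bits. Already for the Euclidean inner product, symmetry costs a factor of order at least $\log^2(1/\varepsilon)$. We also separate symmetric from asymmetric embeddings when all pairs must be accurate simultaneously (Theorem 2).

## 2 Hamming Embedding and Generalized LSH

A *similarity* on a finite set $S$ is a symmetric function $\mathrm{sim}:S\times S\to[-1,1]$ with unit diagonal. For $\lambda\ge1$, let $\mathcal S_\lambda$ be the class of similarities, on sets of any size, whose smallest eigenvalue is at least $1-\lambda$. Equivalently, there are unit vectors $u_x$ with
$$\mathrm{sim}(x,y)=\lambda\langle u_x,u_y\rangle\qquad(x\ne y).$$
In particular $|\langle u_x,u_y\rangle|\le1/\lambda$ for $x\neq y$. The class $\mathcal S_1$ consists of the inner products of unit vectors. We write
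$$c_\lambda=\frac{\sqrt{\lambda^2-1}}{\operatorname{arcosh}\lambda},\qquad c_1=1 .$$
Then $c_\lambda$ is the limit of $\lambda\tanh(s)/s$ as $s\to\operatorname{arcosh}\lambda$, and $c_\lambda\sim\lambda/\ln(2\lambda)$ for large $\lambda$. In all other asymptotic statements $\lambda$ is fixed.

### 2.1 Hamming Embedding

Let $\Gamma$ be a finite or countable alphabet with at least two symbols. For $h:S\to\Gamma$, put $\kappa_h(x,y)=1$ if $h(x)=h(y)$, and $\kappa_h(x,y)=-1$ otherwise. A *symmetric embedding* of length $d$ consists of maps $b_1,\dots,b_d:S\to\Gamma$, a scale $\alpha>0$ and a shift $\theta\in\mathbb R$. Its estimate of the similarity is
$$\mathrm{est}(x,y)=\frac\alpha d\sum_{i=1}^d\kappa_{b_i}(x,y)-\theta .$$
As in [9], the estimate is affine in the Hamming distance. This is what allows the strings to be used as feature vectors. Nonlinear decoding, such as applying a cosine to the output of hyperplane hashing [4], is outside the model.

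A probability distribution over triples $(b,\alpha,\theta)$ has *error* $\varepsilon$ if
$$\mathbb E\big(\mathrm{est}(x,y)-\mathrm{sim}(x,y)\big)^2\le\varepsilon^2\qquad\text{for all }x\ne y .$$
This is the guarantee used in [9], with the diagonal left free as in their Generalized LSH. The distribution may depend on the whole similarity matrix, and its coordinates need not be independent. Let $d_\Gamma(\lambda,\varepsilon)$ be the least length at which error $\varepsilon$ is possible for every similarity in $\mathcal S_\lambda$.

### 2.2 Generalized $\alpha$-LSH

A distribution over maps $h:S\to\Gamma$ is a *Generalized $\alpha$-LSH with bias $\eta$* if, for some $\theta$,
$$|\alpha\,\mathbb E_h\kappa_h(x,y)-\theta-\mathrm{sim}(x,y)|\le\eta\qquad\text{for all }x\ne y .$$
Bias zero gives the definition in [9]. Drawing $d$ independent samples gives an embedding with mean square error at most $\eta^2+\alpha^2/d$. Let $\alpha_\Gamma(\lambda,\eta)$ be the supremum over $\mathcal S_\lambda$ of the least scale needed for bias $\eta$.

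Throughout, $\xi$ is a standard Gaussian and $H_k$ are the orthonormal Hermite polynomials, so that $e^{zx-z^2/2}=\sum_k z^kH_k(x)/\sqrt{k!}$. We write $\hat f_k=\mathbb E f(\xi)H_k(\xi)$. For standard Gaussians $\xi,\xi'$ with correlation $\rho$ we have $\mathbb Ef(\xi)f(\xi')=\sum_k\rho^k\hat f_k^2$.

**Claim 1.** *Every similarity in $\mathcal S_\lambda$ has a binary Generalized $\alpha$-LSH with bias $\eta$, shift $\theta=0$ and $\alpha\le(2+o(1))c_\lambda\ln(1/\eta)$, as $\eta\to0$.*

*Proof.* Lemma 1 in Section 4.3 gives an odd function $f$ with
$$\hat f_1=1,\qquad \lambda\sum_{k\ge2}\lambda^{-k}\hat f_k^2\le\eta,\qquad \lambda\|f\|_\infty^2\le(2+o(1))c_\lambda\ln(1/\eta).\tag{1}$$
We use random projection followed by randomized rounding [6]. Draw a standard Gaussian vector $g$. Given $g$, choose the signs $h(x)\in\{\pm1\}$ independently, with means $f(\langle g,u_x\rangle)/\|f\|_\infty$. With $\alpha=\lambda\|f\|_\infty^2$ and $x\ne y$,
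$$\alpha\,\mathbb E\kappa_h(x,y)=\lambda\sum_{k\ge1}\hat f_k^2\langle u_x,u_y\rangle^k .$$
The first term is $\mathrm{sim}(x,y)$. The others sum to at most $\eta$ in absolute value. ∎

This also improves the exact bound $O(\lambda\log n)$ of [9, Claim 3].

**Claim 2.** *Every similarity in $\mathcal S_\lambda$ on $n$ objects has a binary Generalized $\alpha$-LSH with bias zero and $\alpha\le(2+o(1))c_\lambda\ln n$.*

*Proof.* Apply Claim 1 with $\eta=1/n$, and let $E=\mathrm{sim}-\alpha\mathbb E\kappa_h$ off the diagonal. A uniformly random maximum matching of $S$ contains each pair with the same probability $p\ge1/n$. Give each matched pair $\{x,y\}$ uniform signs with correlation $E(x,y)/p$, and make all other choices independent and uniform. This scheme has $\mathbb E\kappa=E$ off the diagonal. Mixing the two schemes in the ratio $\alpha:1$ gives an exact scheme of scale $\alpha+1$. ∎

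## 3 Asymmetry

An *asymmetric* embedding encodes the two arguments of $\mathrm{sim}$ by different maps. The matrix $\lambda\langle u_x,u_y\rangle$ has max-norm $\lambda$. By [9, Theorem 2] it has an exact binary asymmetric scheme of scale at most $K_R\lambda$, where $K_R<1.783$ is Krivine's constant. Sampling from this scheme gives error $\varepsilon$ for every similarity in $\mathcal S_\lambda$ at length
$$\lceil3.2\,\lambda^2/\varepsilon^2\rceil.\tag{2}$$
By Hoeffding's inequality, length $O(\lambda^2\varepsilon^{-2}\log n)$ makes the estimate accurate to $\varepsilon$ on all distinct pairs at once.

Separations between the two models are known for representing thresholded similarities [11] and for some settings of inner product search [10]. The separation of scales in [9] uses a matrix with $\lambda$ of order $n$. Our separations concern estimation of the similarity, and they hold for every fixed $\lambda$.

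## 4 Optimal Length and Scale

### 4.1 A Tight Bound for the Mean Square Error

**Theorem 1.** *For every $\lambda\ge1$, as $\varepsilon\to0$ and uniformly over alphabets $\Gamma$,*
$$d_\Gamma(\lambda,\varepsilon)=(4+o(1))\,c_\lambda^2\,\frac{\ln^2(1/\varepsilon)}{\varepsilon^2}\qquad\text{and}\qquad\alpha_\Gamma(\lambda,\varepsilon)=(2+o(1))\,c_\lambda\ln(1/\varepsilon).$$

The theorem has three consequences. First, the sampling bound $\alpha^2/\varepsilon^2$ of [9], used with the best scale, is optimal in the worst case among all symmetric embeddings, including its constant.

Second, the linear dependence of the scale on the smallest eigenvalue can be improved to $c_\lambda\sim\lambda/\ln(2\lambda)$, and no further.

Third, a larger alphabet is no substitute for asymmetry. Even if a symbol from an infinite alphabet is counted as a single coordinate, the symmetric length exceeds (2) by a factor of order $\ln^2(1/\varepsilon)$.

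### 4.2 Uniform Error

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\lambda\ge1$, every $\varepsilon\le\varepsilon_0(\lambda)$ and every $n\ge n_0(\lambda,\varepsilon)$, there is a similarity in $\mathcal S_\lambda$ on $n$ objects such that every binary symmetric embedding with $|\mathrm{est}-\mathrm{sim}|\le\varepsilon$ on all distinct pairs has*
$$d\ge c\,c_\lambda^2\,\frac{\ln(1/\varepsilon)\,\ln n}{\varepsilon^2}.$$

So symmetric codes for inner products cannot reach the Johnson–Lindenstrauss length $\varepsilon^{-2}\log n$, which asymmetric codes do reach. Claim 1 and Hoeffding's inequality give an upper bound with one more factor $\ln(1/\varepsilon)$. We do not close this gap. It comes entirely from the logarithm in the denominator of Alon's rank bound [1].

### 4.3 Proofs

The first lemma constructs the rounding function. The second constructs a dual certificate with the same constant. The next two apply the certificate to hash functions on a finite set.

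**Lemma 1.** *For $\lambda\ge1$ and small $\eta$ there is a bounded odd $f:\mathbb R\to\mathbb R$ satisfying (1).*

*Proof.* For $\lambda=1$ we follow [5]. Let $f$ be the truncation of $x$ to $[-T,T]$, divided by $\mathbb P(|\xi|\le T)$. Then $\hat f_1=1$ and
$$\sum_{k\ge2}\hat f_k^2=O\big(\mathbb E(|\xi|-T)_+^2\big)=O(e^{-T^2/2}).$$
Take $T^2=2\ln(1/\eta)+O(1)$.

Now let $\lambda>1$. Fix $0<s<\operatorname{arcosh}\lambda$ and $\delta>0$, and put $\sigma^2=\tanh s$. For complex $u$ with $|u|<1$ define
$$a=\frac{1-u}{\sigma^2(1+u)},\qquad\Phi_u(x)=(1+a)^{3/2}\,x\,e^{-ax^2/2}.$$
Here $\operatorname{Re}a>0$. A Gaussian integral gives
$$\mathbb E\,\Phi_u(\xi)e^{z\xi-z^2/2}=z\,e^{-\beta(u)z^2/2},\qquad\beta(u)=\frac a{1+a}=\frac{(1-u)\cosh s}{e^s-e^{-s}u}.\tag{3}$$
The function $\beta$ is analytic on $|u|\le e^s$, vanishes at $u=1$, and has modulus $\cosh s$ on the circle $|u|=e^s$. Write $\beta(u)^k=\sum_j\beta_{kj}u^j$. For $k\ge1$ we get
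$$\sum_j\beta_{kj}=0,\qquad|\beta_{kj}|\le e^{-sj}\cosh^ks .\tag{4}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-1-\delta,1+\delta]$. Fourier inversion of $e^y\chi(y)$ gives a Schwartz function $\varphi$ with
$$\chi(y)=\int\varphi(\omega)e^{-(1+i\omega)y}\,d\omega .$$
For an integer $m\ge1$, put $u(\omega)=e^{-(1+i\omega)/m}$ and
$$f(x)=\int\varphi(\omega)\,\Phi_{u(\omega)}(x)\,d\omega .$$
This function is odd. It is real because $\varphi(-\omega)=\overline{\varphi(\omega)}$.

*Hermite coefficients.* Since $\int\varphi(\omega)u(\omega)^j\,d\omega=\chi(j/m)$, equation (3) gives $\hat f_1=1$ and
$$\hat f_{2k+1}=\frac{(-1)^k\sqrt{(2k+1)!}}{2^kk!}\sum_j\beta_{kj}\chi(j/m).$$
The factor before the sum has modulus at most $\sqrt{2k+1}$. For $k\ge1$, by (4) the sum equals $\sum_{j>m}\beta_{kj}(\chi(j/m)-1)$, which has modulus at most $e^{-sm}\cosh^k(s)/(e^s-1)$. As $\cosh s<\lambda$,
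$$\sum_{k\ge2}\lambda^{-k}\hat f_k^2=O(e^{-2sm}).\tag{5}$$

*Supremum.* Let $T=2\sigma\sqrt m$. Then
$$\Phi_{u(\omega)}(Ty)/T=(1+a)^{3/2}\,y\,e^{-Ay^2},\qquad A=2m\,\frac{1-u(\omega)}{1+u(\omega)} .$$
For all $\omega$ we have $\operatorname{Re}A\ge2m\frac{1-|u|}{1+|u|}=2m\tanh\frac1{2m}\ge\frac12$. We also have $|a|\le4(1+|\omega|)/\sigma^2$, because $|1+u|\ge1$ when $|\omega|\le m$, and $|1+u|\ge1/(2m)$ always.

For fixed $\omega$, as $m\to\infty$, we have $a\to0$ and $A\to1+i\omega$. So the displayed function tends to $ye^{-(1+i\omega)y^2}$ uniformly in $y$. By dominated convergence, $f(Ty)/T\to y\chi(y^2)$ uniformly in $y$. Hence
$$\|f\|_\infty^2\le(1+\delta+o(1))\,4m\tanh s .$$
By (5) we may take $m=\ln(1/\eta)/(2s)+O(1)$. Since $\delta$ can be arbitrarily small and $s$ arbitrarily close to $\operatorname{arcosh}\lambda$, this proves (1). ∎

**Lemma 2.** *Fix $s>0$ and $t$ with $1/\cosh s<t<1$. For small $\eta$ there is a bounded function $p\ge0$ with $\hat p_0=1$, $\hat p_1>0$ and*
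$$\sum_kt^{-k}\hat p_k^2\le\frac1\eta,\qquad\hat p_1^2=(2+o(1))\frac{\tanh s}{s}\ln(1/\eta).$$

*Proof.* Put $\sigma^2=\tanh s$ and $t_0=1/\cosh s$. We first show that
$$\big|\mathbb E\,H_i(\xi)H_j(\xi)H_k(\sigma\xi)\big|\le(i+1)(j+1)(k+1)\,e^{s(i+j)/2}\,t_0^{k/2}.\tag{6}$$
The expectation, divided by $\sqrt{i!j!k!}$, is the coefficient of $u^iv^jz^k$ in
$$G(u,v,z)=\exp\big(uv+\sigma z(u+v)-(1-\sigma^2)z^2/2\big).$$
Let $z_1,z_2$ be the real and imaginary parts of $z$, and let $w_1,w_2$ be those of $u+v$. Since $1-\sigma^2=t_0e^{-s}$, maximizing over $z_1,z_2$ gives
$$\begin{aligned}
\ln|G|^2-t_0|z|^2&=2\operatorname{Re}(uv)+2\sigma(z_1w_1-z_2w_2)-t_0(1+e^{-s})z_1^2-t_0(1-e^{-s})z_2^2\\
&\le2\operatorname{Re}(uv)+\tfrac12(e^s-1)w_1^2+\tfrac12(e^s+1)w_2^2\\
&=\tfrac12e^s|u+v|^2-\tfrac12\operatorname{Re}\big((u-v)^2\big)\\
&\le e^s(|u|^2+|v|^2).
\end{aligned}$$
By Cauchy's estimate, an entire function bounded by $e^{r|z|^2/2}$ has $k$-th coefficient at most $(er/k)^{k/2}\le(k+1)r^{k/2}/\sqrt{k!}$ in modulus. Applying this in each variable proves (6).

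For an integer $m$, let $\ell=\lceil\sqrt m\rceil$ and $Q=\ell^{-1/2}\sum_{j=m-\ell+1}^mH_j$. Define
$$p(x)=\sigma^{-1}Q(x/\sigma)^2\,e^{-(\sigma^{-2}-1)x^2/2},$$
so that $\hat p_k=\mathbb E\,Q(\xi)^2H_k(\sigma\xi)$. Then $\hat p_0=1$. The recurrence $xH_j=\sqrt{j+1}H_{j+1}+\sqrt jH_{j-1}$ gives
$$\hat p_1=\frac{2\sigma}\ell\sum_{j=m-\ell+2}^m\sqrt j=(2+o(1))\sigma\sqrt m .$$
By (6), $|\hat p_k|\le(m+1)^3(k+1)e^{sm}t_0^{k/2}$. Since $t_0<t$, it follows that $\sum_kt^{-k}\hat p_k^2\le C(m+1)^6e^{2sm}$, where $C$ depends only on $s$ and $t$. Take the largest $m$ for which this bound is at most $1/\eta$. Then $m=(1+o(1))\ln(1/\eta)/(2s)$. ∎

We next need a finite set that behaves like Gaussian space and yet has no two points with correlation above $1/\lambda$. For a finite $S\subset\mathbb R^D\setminus\{0\}$, let $\mathbb E_S$ denote the uniform average and let $\bar x=x/\|x\|$. With $H_\mu$ the product Hermite polynomials on $\mathbb R^D$, put
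$$W_k(f)=\sum_{|\mu|=k}(\mathbb E_S fH_\mu)^2\qquad(f:S\to\mathbb R).$$
For a unit vector $v$, the function $H_k(\langle v,x\rangle)$ is a unit-norm combination of the $H_\mu$ with $|\mu|=k$. Therefore
$$|\mathbb E_Sf(x)H_k(\langle v,x\rangle)|\le\sqrt{W_k(f)}.\tag{7}$$
The following lemma is proved in Appendix A.

**Lemma 3.** *Let $0<t<1/\lambda$ and $\zeta>0$. For every large enough $K$ and every continuous $\psi:\mathbb R\to\mathbb R$ of polynomial growth, there is a finite $S\subset\mathbb R^D\setminus\{0\}$, for some $D$, with the following properties.*

1. *$|S|\ge1/\zeta$, and $|\langle\bar x,\bar y\rangle|\le1/\lambda$ for distinct $x,y\in S$.*
2. *For each $\rho\in\{0,t/2,t\}$ there is a distribution $P_\rho$ on pairs of distinct points, with $P_0$ uniform, such that $\mathbb E_{P_\rho}(\langle\bar x,\bar y\rangle-\rho)^2\le\zeta^2$ and*
$$\Big|\mathbb E_{P_\rho}f(x)f(y)-\sum_{k=0}^K\rho^kW_k(f)\Big|\le\zeta\qquad\text{for all }f:S\to[-1,1].$$
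3. *$\mathbb E_S\psi(\langle v,x\rangle)^2\le\mathbb E\psi(\xi)^2+\zeta$ for all unit vectors $v$.*

For $h:S\to\Gamma$ and $a\in\Gamma$, let $1_a$ be the indicator of $h^{-1}(a)$ and let $q_a=\mathbb E_S1_a$. Define
$$V(h)=\sum_a\min(q_a,1-q_a)^2 .$$
We have $V(h)\le1/2$, with equality for a balanced bit. The next lemma bounds $\alpha\,\mathbb EV(h)$ from below. This is stronger than a bound on $\alpha$, and it is what will control the length.

**Lemma 4.** *Fix $\lambda\ge1$ and $\delta\in(0,1)$. There is $t\in(0,1/\lambda)$ such that, for every small enough $\eta$, there are a similarity in $\mathcal S_\lambda$ on a set $S$ and distributions $P_0,P_{t/2},P_t$ on distinct pairs with the following properties.*

*(a) $|S|\ge\eta^{-10}$, $P_0$ is uniform, and $\mathbb E_{P_\rho}(\mathrm{sim}-\lambda\rho)^2\le\eta^4$ for all three values of $\rho$.*

*(b) Suppose a random map $h$ from $S$ to any alphabet, a scale $0<\alpha\le\eta^{-3}$ and a shift $\theta$ satisfy $|\mathbb E_{P_\rho}[\alpha\mathbb E_h\kappa_h-\theta-\mathrm{sim}]|\le\eta$ for all three values of $\rho$. Then*
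$$2\alpha\,\mathbb E_hV(h)\ge(1-\delta)\,2c_\lambda\ln(1/\eta).$$

*Proof.* Choose $s>\operatorname{arcosh}\lambda$ with $\lambda\tanh(s)/s>(1-\delta)c_\lambda$, and choose $t$ with $1/\cosh s<t<1/\lambda$. Let $p$ be given by Lemma 2, and put $T=\hat p_1$ and $\zeta=\eta^{10}$.

Let $p_K=\sum_{k\le K}\hat p_kH_k$, with $K$ so large that Lemma 3 applies and $\mathbb E(p-p_K)(\xi)^2\le\zeta$. Put $\psi=\max(-p_K,0)$. Since $p\ge0$, we have $\mathbb E\psi(\xi)^2\le\zeta$. Take $S$ from Lemma 3 and set $\mathrm{sim}(x,y)=\lambda\langle\bar x,\bar y\rangle$ for $x\ne y$. This similarity lies in $\mathcal S_\lambda$, and (a) holds.

*The nonlinear part is small.* Define
$$w_k=2\alpha\,\mathbb E_h\sum_aW_k(1_a)\ge0,\qquad w(\rho)=\sum_{k=0}^Kw_k\rho^k .$$
Apply property 2 to $f=\sum_a\pm1_a$ and average over independent uniform signs. This shows that $P_\rho[h(x)=h(y)]$ is within $\zeta$ of $\sum_{k\le K}\rho^k\sum_aW_k(1_a)$. By the hypothesis of (b), at each of the three values of $\rho$,
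$$|w(\rho)-\alpha-\theta-\lambda\rho|\le\eta+\lambda\zeta+2\alpha\zeta\le2\eta .$$
Hence
$$\sum_{k=2}^K(1-2^{1-k})w_kt^k=w(t)-2w(t/2)+w(0)\le8\eta$$
and $w(t)-w(0)\ge\lambda t-4\eta$. It follows that
$$\sum_{k=2}^Kw_kt^k\le16\eta,\qquad w_1\ge\lambda-20\eta/t.\tag{8}$$

*A class with a large linear part must be large.* Consider the seminorms
$$L(f)=\sqrt{W_1(f)},\qquad N(f)=\Big(\sum_{k=2}^Kt^kW_k(f)\Big)^{1/2}.$$
Let $f:S\to[0,1]$, and choose a unit vector $v$ with $\mathbb E_Sf(x)\langle v,x\rangle=-L(f)$. Since $p_K+\psi\ge0$,
$$0\le\mathbb E_Sf(x)\,(p_K+\psi)(\langle v,x\rangle).$$
Expand $p_K$ and use (7), Cauchy–Schwarz, Lemma 2 and property 3. This gives
$$T\,L(f)\le\mathbb E_Sf+\eta^{-1/2}N(f)+\sqrt{2\zeta\,\mathbb E_Sf}.\tag{9}$$

Apply (9) to $1_a$ if $q_a\le1/2$. For the at most one class with $q_a>1/2$, apply it to $1-1_a$. Property 2 for the constant function gives $tL(1)^2+N(1)^2\le\zeta$, and Lemma 2 gives $T^2\le t/\eta$. So passing from $1-1_a$ back to $1_a$ costs at most $2\sqrt{\zeta/\eta}$. For every $a$ we obtain
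$$T\,L(1_a)\le\min(q_a,1-q_a)+\eta^{-1/2}N(1_a)+e_a,\qquad\text{where }\sum_ae_a^2\le12\zeta/\eta .$$

Take the $L^2$ norm of both sides with respect to the measure $2\alpha\,\mathbb E_h\sum_a$. By (8) the second term contributes at most $4$. Since $\alpha\le\eta^{-3}$, the third contributes at most $1$. Thus
$$T\sqrt{w_1}\le\sqrt{2\alpha\,\mathbb E_hV(h)}+5 .$$
By (8) and Lemma 2, $T^2w_1\ge(2-o(1))\lambda\frac{\tanh s}s\ln(1/\eta)$. The choice of $s$ now gives (b). ∎

**Proof of Theorem 1.** Claim 1 gives the upper bound on the scale. For the upper bound on the length, use it with $\eta=\varepsilon/\ln(1/\varepsilon)$ and take $\lceil\alpha^2/(\varepsilon^2-\eta^2)\rceil$ independent samples. The lower bound on the scale follows from Lemma 4 with $\eta=\varepsilon$, because $V(h)\le1/2$.

For the lower bound on the length, fix $\delta\in(0,1)$ and take the similarity of Lemma 4 with $\eta=2\varepsilon/\sqrt\delta$. Consider a random embedding of length $d$ and error $\varepsilon$. We may assume $d\le\eta^{-3}$, since otherwise we are done. Let $\mathrm{err}_\rho=\mathbb E_{P_\rho}(\mathrm{est}-\mathrm{sim})^2$. Some realization $(b,\alpha,\theta)$ satisfies
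$$\mathrm{err}_0+\delta\,(\mathrm{err}_{t/2}+\mathrm{err}_t)\le(1+2\delta)\varepsilon^2 .$$
Fix this realization. All three errors are at most $\eta^2$.

By (a), the estimate takes a value within $2\eta$ of $0$ and a value within $2\eta$ of $\lambda t$. For small $\eta$ these values are distinct and at most $2$ apart. Distinct values of the estimate differ by at least $2\alpha/d$, so $\alpha\le d\le\eta^{-3}$. We can therefore apply (b) with $h$ uniform on $b_1,\dots,b_d$:
$$\frac{2\alpha}d\sum_iV(b_i)\ge(1-\delta)\,2c_\lambda\ln(1/\eta).\tag{10}$$

Let $\|\cdot\|$ be the $L^2$ norm for the uniform measure on all of $S\times S$. The diagonal values of the estimate have modulus at most $2\alpha+1$. By (a),
$$\|\mathrm{est}\|\le\sqrt{\mathrm{err}_0}+\eta^2+\frac{2\alpha+1}{\sqrt{|S|}}\le\big(\sqrt{1+2\delta}+o(1)\big)\varepsilon.\tag{11}$$

We bound this norm from below in the manner of Welch [14]. Centering in both variables is an orthogonal projection. It maps $\mathrm{est}$ to $\frac{2\alpha}d\sum_iC_i$, where, in terms of the classes of $b_i$,
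$$C_i(x,y)=\sum_a(1_a(x)-q_a)(1_a(y)-q_a).$$
The kernels $C_i$ are positive semidefinite, so $\langle C_i,C_j\rangle\ge0$. Moreover,
$$\|C_i\|^2=\sum_aq_a^2(1-q_a)^2+\sum_{a\ne a'}q_a^2q_{a'}^2\ge V(b_i)^2,$$
as one sees by expanding $V(b_i)^2$ and comparing term by term. Hence
$$\|\mathrm{est}\|^2\ge\Big(\frac{2\alpha}d\Big)^2\sum_iV(b_i)^2\ge\frac1d\Big(\frac{2\alpha}d\sum_iV(b_i)\Big)^2 .$$
Together with (10) and (11), this gives
$$d\ge\Big(\frac{(1-\delta)^2}{1+2\delta}-o(1)\Big)\frac{4c_\lambda^2\ln^2(1/\varepsilon)}{\varepsilon^2}.$$
Here $\delta$ is arbitrary, and no estimate depended on $\Gamma$. ∎

**Proof of Theorem 2.** We use Alon's theorem [1]: a real $N\times N$ matrix with unit diagonal and off-diagonal entries of modulus at most $\tau$, where $N^{-1/2}\le\tau<1/4$, has rank $\Omega\big(\log N/(\tau^2\log(1/\tau))\big)$.

Take $S$ from Lemma 4 with $\delta=1/2$ and $\eta=2\varepsilon$. Add $n-|S|\ge n/2$ new objects, each with similarity zero to all other objects. The result is still in $\mathcal S_\lambda$. Consider an embedding over $\{\pm1\}$ with uniform error $\varepsilon$, and let $r=\alpha-\theta$ be its estimate on the diagonal. We claim that $r\ge r_0:=\frac12c_\lambda\ln(1/\varepsilon)$.

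To prove this we may assume $r\le\varepsilon^{-1/4}$. The function $\Delta=r-\mathrm{est}$ is $2\alpha/d$ times the Hamming distance, and $0\le\Delta\le r+2$. Put $A=\varepsilon^{-2}$. Select each coordinate independently with probability $(1-e^{-2\alpha/(dA)})/2$. For $x\in S$, let $h(x)$ be the product of the selected bits $b_i(x)$. Then $\mathbb E\kappa_h=e^{-\Delta/A}$, so
$$|A\,\mathbb E\kappa_h-(A-r)-\mathrm{est}|\le\Delta^2/(2A)\le\varepsilon .$$
Lemma 4(b) applies with scale $A$, and gives $2A\,\mathbb EV(h)\ge c_\lambda\ln(1/\eta)$.

On the other hand, $V(h)\le\sum_aq_a(1-q_a)$, which is the fraction of pairs in $S\times S$ separated by $h$. Each pair is separated with probability $(1-e^{-\Delta/A})/2\le(r+2)/(2A)$. So $r+2\ge c_\lambda\ln(1/\eta)$, and the claim follows for small $\varepsilon$.

On the new objects, the matrix $\mathrm{est}/r$ has unit diagonal, off-diagonal entries of modulus at most $\varepsilon/r_0$, and rank at most $d+1$. Alon's theorem with $\tau=\varepsilon/r_0$ completes the proof. ∎

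## Appendix A. Random Vectors

We prove Lemma 3 with a Gaussian sample. Its size is chosen so that a typical point has many neighbors at correlation $t$ and none at correlation above $1/\lambda$.

### A.1 Sampling a Kernel

The following is a variant of known sampling estimates for the cut norm [2, 13]. We identify a kernel $B$ on a probability space with its integral operator, and write $\|B\|_{\infty\to1}=\sup_{|\phi|\le1}\|B\phi\|_1$.

**Lemma 5.** *Let $B$ be a symmetric kernel with finite $L^2$ norm $\|B\|_2$, and let $g_1,\dots,g_N$ be independent samples. Then*
$$\mathbb E\sup_{f\in[-1,1]^N}\Big|\frac1{N^2}\sum_{i\ne j}B(g_i,g_j)f_if_j\Big|\le4\|B\|_{\infty\to1}+\frac{16\|B\|_2}{\sqrt N}.$$

*Proof.* Let $\epsilon_i$ be independent uniform signs. For any class of functions $F$ and any $I\subseteq[N]$, symmetrization and the contraction principle [8] give
$$\mathbb E\sup_F\sum_{i\in I}|F(g_i)|\le N\sup_F\|F\|_1+2\,\mathbb E\sup_F\sum_{i\in I}\epsilon_iF(g_i).\tag{12}$$

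A sum over $i\ne j$ is four times the average, over subsets $I$, of the sum over $i\in I$ and $j\notin I$. So it suffices to bound, for fixed $I$, the expectation of
$$Y=\sup_f\sum_{i\in I}\Big|\sum_{j\notin I}B(g_i,g_j)f_j\Big| .$$
Condition on $(g_j)_{j\notin I}$ and apply (12). The last term contributes
$$2\sum_{j\notin I}\mathbb E\Big|\sum_{i\in I}\epsilon_iB(g_i,g_j)\Big|\le2N^{3/2}\|B\|_2 .$$
Thus $\mathbb EY\le N\,\mathbb EY'+2N^{3/2}\|B\|_2$, where
$$Y'=\sup_f\Big\|\sum_{j\notin I}B(\cdot,g_j)f_j\Big\|_1=\sup_{|\phi|\le1}\sum_{j\notin I}|(B\phi)(g_j)| .$$
A second application of (12) gives
$$\mathbb EY'\le N\|B\|_{\infty\to1}+2\,\mathbb E\Big\|\sum_{j\notin I}\epsilon_jB(\cdot,g_j)\Big\|_1\le N\|B\|_{\infty\to1}+2\sqrt N\|B\|_2 .$$
Combining the two bounds proves the lemma. ∎

### A.2 Proof of Lemma 3

All parameters of the lemma are fixed, and $o(1)$ refers to $D\to\infty$. Let $J(\rho)=-\frac12\ln(1-\rho^2)$, with $J(1)=\infty$. Choose $R',R$ with $J(t)<R'<R<J(1/\lambda)$. Draw $N=\lceil e^{RD}\rceil$ independent standard Gaussian vectors $g_i\in\mathbb R^D$.

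*Property 1.* Delete every $g_i$ such that $|\langle\bar g_i,\bar g_j\rangle|>1/\lambda$ for some $j\ne i$, and let $S$ be the set that remains. For $\lambda=1$ nothing is deleted. For $\lambda>1$, the standard estimate for spherical caps shows that a given point is deleted with probability at most $Ne^{-(J(1/\lambda)-o(1))D}=o(1)$. So $|S|=(1-o(1))N$ with probability $1-o(1)$.

*Property 3.* For each fixed $j$, the quantity
$$\sup_{\|v\|=1}\Big|\frac1N\sum_i\langle v,g_i\rangle^j-\mathbb E\xi^j\Big|$$
is at most the Euclidean norm of $\frac1N\sum_ig_i^{\otimes j}-\mathbb Eg_1^{\otimes j}$. The mean square of this norm is at most $\mathbb E\|g_1\|^{2j}/N=o(1)$.

Convergence of all moments to the Gaussian moments implies convergence of the integral of every continuous function of polynomial growth. Hence $\frac1N\sum_i\psi(\langle v,g_i\rangle)^2\to\mathbb E\psi(\xi)^2$ in probability, uniformly in $v$. Passing to $S$ increases this average by a factor of at most $N/|S|=1+o(1)$.

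*Property 2.* For $\rho=0$, we have $\mathbb E\langle\bar g_1,\bar g_2\rangle^2=1/D$ and $\mathbb E_{P_0}f(x)f(y)=W_0(f)+O(1/|S|)$. So the property holds with probability $1-o(1)$.

Now let $\rho\in\{t/2,t\}$. Let $M_\rho(x,y)$ be the density of a $\rho$-correlated Gaussian pair with respect to an independent pair. By Mehler's formula,
$$M_\rho=\sum_k\rho^k\Pi_k,\qquad \Pi_k(x,y)=\sum_{|\mu|=k}H_\mu(x)H_\mu(y),$$
where the $\Pi_k$ are mutually orthogonal projections of rank at most $D^k$. Under the correlated law, $\ln M_\rho$ is a sum of $D$ independent, identically distributed terms with mean $J(\rho)<R'$. So the event
$$M_\rho(x,y)\le e^{R'D}\quad\text{and}\quad|\langle\bar x,\bar y\rangle-\rho|\le\zeta$$
has probability $1-o(1)$ under that law.

Let $\tilde M_\rho$ be $M_\rho$ times the indicator of this event, and put $B=\tilde M_\rho-\sum_{k\le K}\rho^k\Pi_k$. Then
$$\|B\|_{\infty\to1}\le t^{K+1}+o(1),\qquad\|B\|_2\le e^{R'D/2}+(K+1)D^{K/2}=o(\sqrt N).$$
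For $f\in[-1,1]^N$ define
$$Q_\rho(f)=\frac1{N^2}\sum_{i\ne j}\tilde M_\rho(g_i,g_j)f_if_j,\qquad\tilde W_k(f)=\frac1{N^2}\sum_{i,j}\Pi_k(g_i,g_j)f_if_j\ge0 .$$
The diagonal terms of $\tilde W_k(f)$ total at most $N^{-2}\sum_i\Pi_k(g_i,g_i)$, whose expectation is at most $D^k/N=o(1)$. By Lemma 5 and Markov's inequality, for large $D$ the following holds with probability at least $1/2$, for both values of $\rho$ and all $f$:
$$\Big|Q_\rho(f)-\sum_{k\le K}\rho^k\tilde W_k(f)\Big|\le20t^K.\tag{13}$$
Also $\mathbb E\tilde W_k(1)\le D^k/N$ for $k\ge1$. We can therefore fix a sample for which (13) and all the earlier conclusions hold, and $\tilde W_k(1)=o(1)$ for $1\le k\le K$.

Let $P_\rho$ be proportional to $\tilde M_\rho$ on distinct pairs of $S$. Its normalizing constant $Z=Q_\rho(1_S)$ satisfies
$$(|S|/N)^2-20t^K\le Z\le Q_\rho(1)\le1+20t^K+o(1).$$
Every pair in the support of $P_\rho$ has $|\langle\bar x,\bar y\rangle-\rho|\le\zeta$. For $f:S\to[-1,1]$, extended by zero to the deleted points,
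$$Q_\rho(f)=Z\,\mathbb E_{P_\rho}f(x)f(y),\qquad\tilde W_k(f)=(|S|/N)^2\,W_k(f).$$
So (13) gives property 2 with error $O(t^K)+o(1)$, where the implied constant is absolute. This is at most $\zeta$ once $K$, and then $D$, are large enough. ∎
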